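# Harbor charts on a world map: Angle preservation conflicts with mutual neighbors at only boundedly many scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional embeddings that keep nearest neighbors tend to distort the global arrangement of the data. Fischer and Ma, who proposed fitting the angles of all data triples, left open whether this trade-off is inherent. We answer the question for their angle loss. Take any finite Euclidean data set, any planar embedding $Z$, and any embedding $G$ in the plane or on the sphere. We construct one embedding whose angle loss exceeds that of $G$ by at most $\varepsilon$, and which loses at most $\lambda k$ of the mutual $k$-nearest neighbors per point shown by $Z$, on average, for all $k$ outside $\mathrm{poly}(1/\varepsilon,1/\lambda)$ dyadic ranges. This number depends on neither sample size nor dimension. When each $k$ is treated separately and $\varepsilon$ is a small constant, the worst-case number of exceptional ranges is $\Theta(\lambda^{-2})$ as $\lambda\to0$. The choice of scores matters. If non-mutual neighbors are counted, or if rank correlation of distances replaces the angle loss, some data sets have a constant trade-off in all but boundedly many dyadic ranges.

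## 1 Introduction

A two-dimensional picture of high-dimensional data is read in two ways. We look closely to see which samples are neighbors, and from afar to see how the large structures are arranged. In practice, a low-dimensional embedding (LDE) that serves one reading tends to serve the other poorly [2, 3].

Fischer and Ma [1] introduced MERCAT, which places the data on a sphere so as to reconstruct the angles of all triples. Their experiments led them to the hypothesis that the local–global trade-off comes from our algorithms and is not a mathematical necessity. Comparing methods cannot decide this, because the hypothesis concerns *all* embeddings:

> Among the embeddings with nearly optimal angle loss, is there one that preserves neighbors nearly as well as any planar embedding can?

For a dense sample of a fixed manifold one expects a positive answer, since neighbors are then almost at the same place. In high dimensions, however, a nearest neighbor can be almost as far away as a random point, and can differ in exactly the features that determine the global layout.

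We show that Euclidean geometry limits how often this happens. Suppose two groups of about $k$ points are neighbors of each other but look different from the rest of the data. Then one of the groups is tighter than the distance between them, so its neighborhood radius drops when $k$ is reduced. A radius can drop by a fixed amount only a limited number of times. Moreover, most neighbor pairs that a planar picture can display do come in such dense groups.

Our **contributions** are (i) a **dimension-free guarantee** that, for every Euclidean data set and fixed tolerances, angles conflict with mutual neighbors in only boundedly many dyadic ranges of $k$, (ii) an **algorithm** that merges a given local and a given global embedding, with a computable error bound for each $k$, (iii) a **lower bound** matching the dependence on the neighbor tolerance when each $k$ is treated separately, and (iv) **counterexamples** for non-mutual neighbors and for the rank correlation of distances.

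## 2 Related Work

Several methods combine local and global objectives [3, 4, 5]. DREAMS [4] regularizes t-SNE towards PCA. It comes close to the scores of both on most of its benchmarks, but shows a clear trade-off on others. Closest to our construction is Cluster+Embed [5], which embeds clusters separately and then arranges them globally. We use the same architecture, and supply a partition for which it provably works without any cluster assumption.

Known impossibility results concern other questions. Lui et al. [6] bound the precision and recall of continuous maps. Snoeck, Bergam and Verma [7] show that preserving a typical neighborhood graph takes logarithmic dimension. Li and Mossel [8] prove limitations of t-SNE. Han et al. [9] note that planar embeddings must lose neighbor pairs pointing to hubs. These results limit what a map can achieve, whereas we ask what one goal costs in terms of the other. We know of no earlier bound on this cost for arbitrary data.

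The proofs use Stone's cone argument [10], the separators of Miller et al. [11] in the form given by Har-Peled [12], the random partition of Calinescu, Karloff and Rabani [13], random projection, positive definiteness of the Gaussian kernel, and the Hardy–Littlewood covering argument. The main new ingredient is Lemma 7. Lemma 4 was suggested by the observation in [1] that angle matrices have low effective rank.

## 3 Merging local and global embeddings

### 3.1 Formal description

The data are $n\ge3$ distinct points $X_1,\dots,X_n\in\mathbb R^d$. They may have been denoised, but all scores refer to the same $X$. The display space $\mathbb T$ is $\mathbb R^2$ or $\mathbb S^2$, with geodesic distance $\operatorname{dist}$. An *embedding* is a list of $n$ distinct points of $\mathbb T$ with distinct pairwise distances and no antipodal pair. The letters $c,C$ denote positive absolute constants that may change from line to line.

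**Global score.** Up to normalization, the objective of [1] is
$$\mathcal L(Y)=\Big(\mathbb E_{i,j,l}\,(\angle X_jX_iX_l-\angle Y_jY_iY_l)^2\Big)^{1/2},$$
averaged over triples of distinct indices. Let $\mathcal L^*$ be its infimum over embeddings in $\mathbb T$.

**Local scores.** For $1\le k<n$, let $E_k(X)$ be the set of ordered pairs $(i,j)$ such that $j$ is among the $k$ nearest neighbors of $i$, with ties broken by index. Define $E_k(Y)$ likewise. Let $M_k(X)$ be the set of *mutual* pairs, those with both $(i,j)$ and $(j,i)$ in $E_k(X)$. Put
$$Q_k(Y)=\frac{|E_k(X)\cap E_k(Y)|}{nk},\qquad Q^{\rm m}_k(Y)=\frac{|M_k(X)\cap E_k(Y)|}{nk}.$$

**The trade-off.** The price of nearly optimal angles at scale $k$ is
$$\mathrm{gap}_k(X,\varepsilon)=\max_{Z\text{ in }\mathbb R^2}Q_k(Z)-\max_{Y\text{ in }\mathbb T:\ \mathcal L(Y)\le\mathcal L^*+\varepsilon}Q_k(Y).$$
Define $\mathrm{gap}^{\rm m}_k$ in the same way from $Q_k^{\rm m}$. An *octave* is a range $2^j\le k<2^{j+1}$, so there are about $\log_2n$ octaves.

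### 3.2 Computational strategy

**Angle profiles.** We describe a point by how it is seen from all pairs of landmarks. Let $F_i(p,q)=\cos\angle X_iX_pX_q$, with $F_i(p,q)=0$ if $p\in\{i,q\}$. The profile distance is
$$\rho(i,j)=\frac1{n^2}\sum_{p,q}|F_i(p,q)-F_j(p,q)|.$$
Points with similar profiles can be exchanged at little cost in angle loss, even when they are far apart. We group them into small *charts* and draw each chart as an inset on the global map.

> **Algorithm 1.** *Input:* data $X$, a planar embedding $Z$, an embedding $G$ in $\mathbb T$, and $\eta\in(0,1)$.
>
> 1. Take a maximal $\eta$-separated set of centers for $\rho$, in uniformly random order. Draw $t$ uniformly from $[\eta,2\eta]$. Assign each point to the first center within $\rho$-distance $t$. Call this partition $\mathcal P_X$.
> 2. Let $m=\lceil\eta n\rceil$. While at least $m$ points of $Z$ remain, find a smallest closed disc containing $m$ of them. Enlarge it by a uniform random factor in $[1,2]$ and remove its remaining points as one cell. The leftover points form a last cell. Call this partition $\mathcal P_Z$. If $m=1$, use singletons.
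> 3. The charts are the cells of the common refinement. Choose one representative in each, as in Lemma 5.
> 4. For each chart, draw a sufficiently small copy of its part of $Z$ at the position of its representative in $G$. Return the resulting embedding $Y$.

### 3.3 Theoretical guarantees

For $\varepsilon\in(0,1)$ write $K=C\varepsilon^{-6}\log(2/\varepsilon)$, with $C$ sufficiently large. Our first result makes no assumption on the Euclidean data set.

**Theorem 1 (Boundedly many conflicting scales).** *Let $X$ be any data set and let $\varepsilon,\lambda\in(0,1)$.*

*(a) There is a set of at most $CK^2\lambda^{-4}$ octaves, depending only on $X,\varepsilon,\lambda$, with the following property. For every planar embedding $Z$ and every embedding $G$ in $\mathbb T$, there is an embedding $Y$ in $\mathbb T$ with*
$$\mathcal L(Y)\le\mathcal L(G)+\varepsilon\qquad\text{and}\qquad Q_k^{\rm m}(Y)\ge Q_k^{\rm m}(Z)-\lambda$$
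*simultaneously for all $k$ outside these octaves.*

*(b) At most $CK^2\lambda^{-2}$ octaves contain a $k$ with $\mathrm{gap}_k^{\rm m}(X,\varepsilon)>\lambda$.*

The exceptional octaves can be read off the data. Let $r_l(i)$ be the distance from $X_i$ to its $l$-th nearest neighbor, with $r_0(i)=0$. The largest rate at which the squared radius drops below scale $k$ is
$$\mu_k(i)=\max_{0\le l\le k}\frac{r_k(i)^2-r_l(i)^2}{1+\log\frac{k+1}{l+1}}.$$
Set $\sigma_k(i,p)=1$ if $p=i$ or $(i,p)\in E_k(X)$. Otherwise set $\sigma_k(i,p)=\sqrt{\mu_k(i)}/\|X_i-X_p\|$, which is at most $1$. With $i,p$ independent and uniform, define
$$\tau_k=\big(\mathbb E_{i,p}\,\sigma_k(i,p)^{3/2}\big)^{2/3}+\sqrt{k/n}.$$

To include non-mutual pairs, we measure how far they are from being mutual:
$$a_k(i,j,p)^2=\min\Big\{1,\frac{(\|X_i-X_j\|^2-r_k(j)^2)_+}{\|X_i-X_p\|^2}\Big\},\qquad A_k^2=\mathbb E_{(i,j)\in E_k(X)}\,\mathbb E_p\,a_k(i,j,p)^2.$$
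Here $a_k=0$ if $p=i$. Note that $a_k$ vanishes on mutual pairs.

**Theorem 2 (Guarantee at each scale).** *With $\eta=c\varepsilon^2$, the output of Algorithm 1 always satisfies $\mathcal L(Y)\le\mathcal L(G)+\varepsilon$, and for every $k$,*
$$\mathbb E\,Q_k^{\rm m}(Y)\ge Q_k^{\rm m}(Z)-K\tau_k,\qquad \mathbb E\,Q_k(Y)\ge Q_k(Z)-K(\tau_k+A_k).$$
*The second bound also holds, with $2K$, for the mean Jaccard index used in [1]. Moreover, if $k_1,\dots,k_J$ lie in distinct octaves, then*
$$\tau_{k_1}+\dots+\tau_{k_J}\le C\sqrt J.\tag{1}$$

In particular, the expected loss of mutual recall, averaged over $k=1,2,4,\dots$, is at most $CK/\sqrt{\log n}$. In two standard models the restriction to mutual pairs can be dropped.

**Corollary 1.** *Fix $\varepsilon$, and let $n\to\infty$ with $k=o(n)$. The positive part of $\mathrm{gap}_k(X,\varepsilon)$ tends to zero in probability in each of the following cases.*

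1. *The $X_i$ are i.i.d. from a fixed distribution without atoms.*
2. *$X_i=S_i+\xi_i$, where the $S_i$ are i.i.d. from a fixed distribution on $\mathbb R^r\subset\mathbb R^d$, the $\xi_i\sim N(0,I_d/d)$ are independent noise, $d/\log n\to\infty$, and $k\to\infty$.*

## 4 Examples

We now give data sets on which every embedding faces a trade-off. The statements hold for both display spaces, with an absolute constant $\varepsilon_0>0$.

**Cyclic data.** Consider many closed chains of small clusters, all following the same large circle. A local embedding can draw each chain separately. Nearly optimal angles force the chains to cross a common boundary, where most of them must break. Nesting this construction shows that the exponent in Theorem 1(b) is optimal.

**Theorem 3 (Sharpness).** *For every sufficiently small $\lambda>0$ there is a data set for which at least $c\lambda^{-2}$ octaves contain a $k$ with $\mathrm{gap}_k^{\rm m}(X,\varepsilon_0)>\lambda$.*

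**Uneven noise and nearly equidistant data.** When some samples are much noisier than others, they choose the clean samples as neighbors without being chosen in return. When all distances are nearly equal, their ranks are free of Euclidean constraints. Either effect can sustain a trade-off across scales. For the second we use the distance score of [1], the Spearman correlation $\mathrm{Sp}(Y)$ of the pairwise distances in $X$ and $Y$.

**Theorem 4 (Limitations for other scores).** *For arbitrarily large $n$ there are data sets of each of the following kinds.*

*(a) $\mathrm{gap}_k(X,\varepsilon_0)\ge c$ for every $k=2^\ell-1$ with $3\le k\le cn$.*

*(b) For every $k=2^\ell-1$ with $1\le k\le cn$, all neighbor pairs are mutual and some planar embedding has $Q_k=1$. Yet $Q_k(Y)\le4/5$ whenever $\mathrm{Sp}(Y)$ is within $\varepsilon_0$ of its maximum.*

## 5 Discussion and Conclusion

For the angle loss and mutual neighbors, the hypothesis of Fischer and Ma holds on every Euclidean data set, up to any fixed tolerance, outside a bounded number of octaves. Theorems 3 and 4 show that the exceptional octaves and the restriction to mutual pairs cannot be removed, and that their distance score cannot replace the angle loss.

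The results describe what embeddings can achieve. They do not say that minimizing the angle loss alone preserves neighbors. Our constants are large, and the exceptional octaves may include the small $k$ used in practice. The charts may have to be magnified to be read, densities are not preserved, and the local input $Z$ must be planar. We have run no experiments. The optimal dependence on $\varepsilon$ remains open, as does the exponent of $1/\lambda$ in Theorem 1(a), which lies between $2$ and $4$.

## A Algorithm

### A.1 Neighbor graphs in two dimensions

We use two facts about $\mathbb T$. First, for $0<\theta\le1$, a disc of radius $r$ is covered by $C\theta^{-2}$ sets of diameter at most $\theta r$.

Second, divide the directions at a point $o$ into 13 equal sectors, each of angle less than $1/2$. If $y,y'$ lie in one sector and $\operatorname{dist}(o,y')\le\operatorname{dist}(o,y)$, then
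$$\operatorname{dist}(y,y')\le\operatorname{dist}(o,y)-\tfrac12\operatorname{dist}(o,y').\tag{2}$$
To see this, move from $y$ radially to the circle about $o$ through $y'$, and then along that circle.

**Lemma 1.** *For an embedding $Y$, let $\Gamma(i)$ consist of $i$ and all $j$ with $(i,j)$ or $(j,i)$ in $E_k(Y)$. Put $W_{ij}=|\Gamma(i)\cap\Gamma(j)|$.*

*(a) All in-degrees in $E_k(Y)$ are at most $13k$.*

*(b) $W$ is positive semidefinite, with entries at most $15k$ and row sums at most $(15k)^2$.*

*(c) For $\theta>0$, at most $13\theta nk$ pairs of $E_k(Y)$ have $W_{ij}<\theta k$.*

*Proof.* Fix $j$ and a sector at $Y_j$. Let $S$ be the set of $i$ in that sector with $(i,j)\in E_k(Y)$. If $i,i'\in S$ and $i'$ is the closer to $j$, then (2) gives $(i,i')\in E_k(Y)$. Applying this to the farthest $i$ gives $|S|\le k$, which proves (a).

Hence $|\Gamma(i)|\le15k$. Since $W$ is the Gram matrix of the indicators of the sets $\Gamma(i)$, and the relation $j\in\Gamma(i)$ is symmetric, (b) follows.

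Finally, $S\subset\Gamma(i)\cap\Gamma(j)$ for each $i\in S$. So $W_{ij}<\theta k$ forces $|S|<\theta k$, which proves (c). ∎

**Lemma 2.** *Let $Y$ be an embedding, $o\in\mathbb T$, $r>0$, and let $V\subset[n]$ have at most $m$ points within $5r$ of $o$. Let $t$ be uniform in $[r,2r]$. In expectation, the closed disc of radius $t$ about $o$ separates at most $Ck(\sqrt{km}+k)$ pairs $(i,j)\in E_k(Y)$ with $i\in V$.*

*Proof.* Let $s_i$ be the distance from $Y_i$ to its $k$-th neighbor. A pair starting at $i$ is separated with probability at most $\min(1,s_i/r)$. A set of diameter at most $\theta r$ that contains a point with $s_i>\theta r$ has at most $k$ points. Summing over the $i\in V$ within $5r$ of $o$ therefore gives
$$\sum_i\min(1,s_i/r)\le\int_0^1\min(m,Ck\theta^{-2})\,d\theta\le C\sqrt{km}.$$

A point beyond $5r$ can start a separated pair only if it has a neighbor within $2r$ of $o$. By (2), the farthest such point in a sector is closer to all other such points in the sector than to that neighbor. So there are at most $13k$ such points, and each starts $k$ pairs. ∎

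### A.2 The two partitions

**Lemma 3.** *Every cell of $\mathcal P_Z$ is a singleton or has at most $C\eta n$ points. For every $k$, the expected fraction of $E_k(Z)$ separated by $\mathcal P_Z$ is at most $C\sqrt{k/(\eta n)}$.*

*Proof.* The case $m=1$ is trivial. Otherwise consider a round whose smallest disc has radius $r$. Every set of diameter $r/2$ holds fewer than $m$ remaining points, so the concentric disc of radius $5r$ holds at most $Cm$. This bounds the cell size. There are at most $n/m$ rounds. Applying Lemma 2 in each, with $V$ the remaining points, bounds the expected fraction by $C(\sqrt{k/m}+k/m)$. The fraction is also at most $1$. ∎

**Lemma 4.** *The number $N$ of centers satisfies $\log N\le C\eta^{-2}\log(2/\eta)$. The cells of $\mathcal P_X$ have $\rho$-diameter at most $4\eta$. For every $i$ and $\delta\ge0$, the ball $\{j:\rho(i,j)\le\delta\}$ is split with probability at most $2\delta(1+\log N)/\eta$.*

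*Proof.* Let $\Pi$ be a $D\times d$ matrix with independent $N(0,1/D)$ entries. For unit vectors $x,y$,
$$|\cos\angle(\Pi x,\Pi y)-\langle x,y\rangle|\le|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|+\big|\|\Pi x\|\|\Pi y\|-1\big|,$$
and the right side has mean at most $C/\sqrt D$. Take $D=\lceil C\eta^{-2}\rceil$. By Markov's inequality, some $\Pi$ that is injective on $X$ changes the profiles of at least half of the centers by at most $\eta/4$ in $L^1$. These projected profiles are $\eta/2$-separated.

They belong to the family $(b,v)\mapsto\langle x-b,v\rangle/\|x-b\|$ with parameter $x\in\mathbb R^D$, where $0/0=0$. We use two published bounds.

- A family of sets with $D$ real parameters, defined by a Boolean formula in boundedly many polynomial inequalities of bounded degree, has VC dimension at most $CD$ [14].
- If the subgraphs of a family of $[0,1]$-valued functions have VC dimension $V$, then any $s$-separated subfamily in $L^1$ of a probability measure has size at most $e(V+1)(2e/s)^V$ [15].

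The first applies to the subgraphs of our family, after distinguishing signs and squaring. The second, after rescaling the range, bounds $N$.

The diameter bound is immediate. For the last claim, list the centers by increasing distance from $i$. Only those within $t+\delta$ of $i$ can receive points of the ball. If the first of these in the random order is within $t-\delta$, it receives the whole ball. The $l$-th center has distance in $(t-\delta,t+\delta]$ with probability at most $2\delta/\eta$, and given this it comes first with probability at most $1/l$. Sum over $l$. ∎

### A.3 Assembling the charts

**Lemma 5.** *The representatives and the size of the copies can be chosen so that $\mathcal L(Y)\le\mathcal L(G)+C\sqrt\eta$ and, for all $k$, every pair of $E_k(Z)$ inside one chart belongs to $E_k(Y)$.*

*Proof.* Choose the representatives independently and uniformly, and write $i'$ for the representative of the chart of $i$. Let $(i,j,l)$ be a uniform triple of distinct indices, and let $T$ be the event that it meets three charts. By Lemma 3, $\mathbb P(T^c)\le C\eta$. Given three distinct charts, $i,j,l,i',j',l'$ are independent and uniform in their charts.

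Replace $i$ by $i'$ in the data triangle. On $T$, the cosine of the angle at $j$ changes by $|F_i(j,l)-F_{i'}(j,l)|$. Given $i$ and $i'$, this quantity has mean at most $C\rho(i,i')\le C\eta$. Since $|\arccos x-\arccos y|^2\le\frac{\pi^2}2|x-y|$, the angle at $j$ changes by at most $C\sqrt\eta$ in $L^2(T)$. The same holds at $l$. It also holds at the third vertex, because Euclidean angles sum to $\pi$.

Replacing the three indices in turn shows that the data angles of $(i,j,l)$ and $(i',j',l')$ differ by at most $C\sqrt\eta$ in $L^2(T)$. On $T$ the two triples have the same law, so
$$\big\|\mathbf 1_T(\angle X_jX_iX_l-\angle G_{j'}G_{i'}G_{l'})\big\|_2\le\mathcal L(G)+C\sqrt\eta.$$
Fix representatives for which this holds. They can be found by the method of conditional expectations.

Set $Y_i=G_{i'}+sZ_i$, using the exponential map at $G_{i'}$ if $\mathbb T=\mathbb S^2$. As $s\to0$, the angles of $Y$ on $T$ converge to those of the representatives in $G$. The event $T^c$ adds at most $C\sqrt\eta$ to the loss.

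For small $s$, distances inside a chart are ordered as in $Z$ and are smaller than all distances between charts. So neighbor ranks inside a chart do not increase. An arbitrarily small perturbation removes any ties. ∎

## B Theory

### B.1 The radius can drop only so often

**Lemma 6.** *Inequality (1) holds. Hence, for $s>0$, at most $Cs^{-2}$ octaves contain a $k$ with $\tau_k>s$.*

*Proof.* Fix $i\ne p$, put $R=\|X_i-X_p\|$, and consider the $k_t$ with $(i,p)\notin E_{k_t}(X)$. They satisfy $r_{k_t}(i)\le R$. We claim that at most $2s^{-2}$ of them have $\sigma_{k_t}(i,p)>s$.

Let $k$ be the largest such value. For some $l<k$,
$$r_k(i)^2-r_l(i)^2>s^2R^2\Big(1+\log\frac{k+1}{l+1}\Big).$$
The interval $(l,k]$ contains at most $2(1+\log\frac{k+1}{l+1})$ of the $k_t$. Discard these and repeat. The intervals are disjoint, so the left sides sum to at most $R^2$. This proves the claim.

The $t$-th largest of these values of $\sigma$ is thus at most $\sqrt{2/t}$, and their $3/2$-th powers sum to at most $CJ^{1/4}$. The cases in which $\sigma$ was set to $1$ contribute $\sum_t(k_t+1)/n\le C$ on average. By Hölder's inequality,
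$$\sum_t\big(\mathbb E\,\sigma_{k_t}^{3/2}\big)^{2/3}\le J^{1/3}(CJ^{1/4})^{2/3}\le C\sqrt J.$$
Finally, $\sum_t\sqrt{k_t/n}\le C$. ∎

### B.2 Displayed neighbors have similar profiles

Fix $k$ and a planar embedding $Z$.

**Lemma 7.** *Fix $p\ne q$ and $0<u\le1/2$. Call $(i,j)\in E_k(X)\cap E_k(Z)$ regular if $\sigma_k(i,p)$, $\sigma_k(j,p)$ and $a_k(i,j,p)$ are all at most $u$. For every $s>0$, at most $Ce^{-cs}nk$ regular pairs satisfy $|F_i(p,q)-F_j(p,q)|>su$.*

*Proof.* It suffices to treat large $s$. Put the origin at $X_p$, and write $v=X_q/\|X_q\|$ and $r_i=r_k(i)$. Then $F_i(p,q)=\langle X_i,v\rangle/\|X_i\|$ for $i\ne p$. Let $W$ be the matrix of Lemma 1 for $Z$.

**Step 1: localization.** If $\sigma_k(i,p)\le u$, then $r_i\le\|X_i\|$. A regular pair therefore has $\|X_j\|\le2\|X_i\|$. It also has
$$\|X_i\|\le\|X_j\|+r_j+u\|X_i\|,$$
which gives $\|X_i\|\le4\|X_j\|$. So both ends lie in one of the sets
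$$V_R=\{i:\ \sigma_k(i,p)\le u,\ \ R/8<\|X_i\|\le R\},\qquad R\in2^{\mathbb Z}.$$
These satisfy $\sum_R|V_R|\le3n$.

Fix $V=V_R$ and rescale so that $R=1$. On $V$ we have $\mu_k(i)\le u^2$. Define
$$\beta=\frac1{4u^2},\qquad\phi_i=\|X_i\|^2-\frac{r_i^2}2\in[0,1],$$
$$g_{ij}=\frac{r_i^2+r_j^2}2-\|X_i-X_j\|^2=2\langle X_i,X_j\rangle-\phi_i-\phi_j.$$
A regular pair in $V$ has $\|X_i-X_j\|^2\le\min(r_i^2,r_j^2)+u^2$, and hence
$$\beta g_{ij}\ge\tfrac\beta2|r_i^2-r_j^2|-\tfrac14.\tag{3}$$

**Step 2: an energy bound.** For $I\subset V$ and $0\le\beta'\le2\beta$, we claim that
$$\sum_{i,j\in I}W_{ij}e^{\beta'g_{ij}}\le Ck^2|I|.\tag{4}$$
By convexity of the exponential and symmetry, it suffices to bound $\sum_jW_{ij}e^{\beta'(r_i^2-\|X_i-X_j\|^2)}$ by $Ck^2$ for each $i\in V$.

If $j\ne i$ is not one of the $k$ nearest neighbors of $X_i$, the exponent is at most zero. These terms sum to at most $(15k)^2$. For the other terms, including $j=i$, we use $\beta'\mu_k(i)\le1/2$ to get the bound
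$$15k\sum_{l=0}^ke^{\beta'(r_k(i)^2-r_l(i)^2)}\le15k\sum_{l=0}^k\Big(\frac{e(k+1)}{l+1}\Big)^{1/2}\le Ck^2.$$

**Step 3: decay between slabs.** For any vectors $X_i'$ and positive weights $w_i$, the matrix
$$\mathcal K_{ij}=W_{ij}\,w_iw_j\,e^{2\beta\langle X_i',X_j'\rangle}$$
is positive semidefinite, by the Schur product theorem. Thus
$$\sum_{I\times I'}\mathcal K_{ij}\le\Big(\sum_{I\times I}\mathcal K_{ij}\Big)^{1/2}\Big(\sum_{I'\times I'}\mathcal K_{ij}\Big)^{1/2}.\tag{5}$$
Divide $V$ into slabs of width $u$, according to either $\langle X_i,v\rangle$ or $\phi_i$. Suppose the slab $I$ lies $t\ge1$ steps above the slab $I'$. We claim that in both cases
$$\sum_{I\times I'}W_{ij}e^{\beta g_{ij}}\le Ce^{-t/4}k^2\sqrt{|I||I'|}.\tag{6}$$

*Slabs of $\langle X_i,v\rangle$.* Take $X_i'=X_i-uv$ on $I$ and $X_i'=X_i$ on $I'$, with $w_i=e^{\beta(r_i^2/2-\|X_i'\|^2)}$. Inside either slab, $\mathcal K_{ij}=W_{ij}e^{\beta g_{ij}}$. For $i\in I$ and $j\in I'$,
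$$\mathcal K_{ij}=W_{ij}e^{\beta g_{ij}}e^{\beta(2u\langle X_i-X_j,v\rangle-u^2)}\ge W_{ij}e^{\beta g_{ij}}e^{(t-1)/2-1/4}.$$
Now (4) and (5) give (6).

*Slabs of $\phi_i$.* Take $X_i'=\sqrt{1-u}\,X_i$ on $I$ and $X_i'=X_i/\sqrt{1-u}$ on $I'$, with $w_i=e^{-\beta\phi_i}$. Between the slabs, $\mathcal K_{ij}=W_{ij}e^{\beta g_{ij}}$. Inside $I$ and inside $I'$ the exponents are, respectively,
$$\beta(1-u)g_{ij}-\beta u(\phi_i+\phi_j)\qquad\text{and}\qquad\frac{\beta g_{ij}}{1-u}+\frac{\beta u}{1-u}(\phi_i+\phi_j).$$
By (4) and (5), the left side of (6) is at most $Ck^2\sqrt{|I||I'|}$ times
$$\exp\Big(-\beta u\min_I\phi+\frac{\beta u}{1-u}\max_{I'}\phi\Big)\le\exp\Big(-\frac{t-1}4+\frac12\Big).$$
Here we used $u/(1-u)\le u+2u^2$ and $0\le\phi\le1$. This proves (6).

**Step 4: counting.** Call a regular pair in $V$ *bad* if one of
$$|\langle X_i-X_j,v\rangle|,\qquad|\phi_i-\phi_j|,\qquad|r_i^2-r_j^2|$$
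exceeds $su$. The bad pairs have total $W$-weight at most $Ce^{-s/4}k^2|V|$. For the first two quantities, this follows by summing (6) over slabs and over $t>s-1$, since $e^{\beta g_{ij}}\ge e^{-1/4}$ by (3). For the third, it follows from (3) and (4), since $\beta su/2\ge s/4$.

Sum over $R$ and apply Lemma 1(c) with $\theta=e^{-s/8}$. The number of bad pairs is at most
$$13\theta nk+\frac{Ce^{-s/4}k^2n}{\theta k}\le Ce^{-s/8}nk.$$
A regular pair in $V$ that is not bad has $\big|\|X_i\|^2-\|X_j\|^2\big|\le\frac32su$. Both norms exceed $1/8$, so
$$|F_i(p,q)-F_j(p,q)|\le\frac{|\langle X_i-X_j,v\rangle|+\big|\|X_i\|-\|X_j\|\big|}{\|X_i\|}\le56su.$$
Rescaling $s$ completes the proof. ∎

**Lemma 8.** *We have*
$$\frac1{nk}\sum_{M_k(X)\cap E_k(Z)}\rho(i,j)\le C\tau_k,\qquad\frac1{nk}\sum_{E_k(X)\cap E_k(Z)}\rho(i,j)\le C(\tau_k+A_k).$$

*Proof.* Give each pair in the sum mass $1/(nk)$, and let $p,q$ be independent and uniform. The resulting measure $\nu$ has mass at most $1$. Out-degrees in $E_k(Z)$ equal $k$ and in-degrees are at most $13k$. Hence
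$$\big\|\max\{\sigma_k(i,p),\sigma_k(j,p),a_k(i,j,p)\}\big\|_{L^{3/2}(\nu)}\le b,$$
where $b=C\tau_k$ for the first sum and $b=C(\tau_k+A_k)$ for the second.

Write $\Delta=|F_i(p,q)-F_j(p,q)|$, which is zero if $p=q$. Markov's inequality and Lemma 7 give
$$\nu(\Delta>su)\le(b/u)^{3/2}+Ce^{-cs}.$$
This remains true for $u>1/2$, because $\Delta\le2$. For $x\ge1$, take $u=x^{3/4}b$ and $s=x^{1/4}$. Then
$$\nu(\Delta>xb)\le x^{-9/8}+Ce^{-cx^{1/4}}.$$
Integrating over $x$ gives $\int\Delta\,d\nu\le Cb$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

Lemma 5 gives the angle bound, and Lemma 6 gives (1). By Lemma 5, a pair of $E_k(Z)$ is lost only if one of the two partitions separates it.

By Lemma 4, $\mathcal P_X$ separates $(i,j)$ with probability at most $C\eta^{-3}\log(2/\eta)\rho(i,j)$. We sum this with Lemma 8. By Lemma 3, $\mathcal P_Z$ separates an expected fraction at most $C\tau_k/\sqrt\eta$. Together these give both recall bounds. The Jaccard index of two $k$-sets with overlap $xk$ is $x/(2-x)$, which is increasing and $2$-Lipschitz on $[0,1]$. This proves Theorem 2.

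For the corollary, take $\mathcal L(G)\le\mathcal L^*+\varepsilon/2$ and apply the theorem with $\varepsilon/2$. It then suffices to show that $\tau_k+A_k\to0$ in probability.

In case 1, every ball about $X_1$ almost surely has positive probability, so $r_k(1)\to0$ by the law of large numbers. Both $\sigma_k(i,p)$ and $a_k(i,j,p)$ are at most $\min(1,r_k(i)/\|X_i-X_p\|)$. Since $X_1\ne X_2$ almost surely, exchangeability and dominated convergence give the claim.

In case 2, Gaussian concentration and a union bound give, with probability tending to one,
$$\|X_i-X_j\|^2=(1+o(1))(2+\|S_i-S_j\|^2)\quad\text{uniformly in }i\ne j.$$
The $k$-th neighbor distance among the signals tends to zero, as in case 1. So $r_k(i)^2\le2+o(1)$ for all but $o(n)$ points, while all squared distances are at least $2-o(1)$. For these points $a_k(i,j,p)=o(1)$, and $\mu_k(i)=o(1)$ because $k\to\infty$. ∎

### B.4 Proof of Theorem 1

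**(b)** Applying Theorem 2 with $\varepsilon/2$ as above gives $\mathrm{gap}_k^{\rm m}(X,\varepsilon)\le CK\tau_k$. Now use Lemma 6.

**(a)** Declare an octave exceptional if it contains a $k$ with $\tau_k>\lambda^2/(2K)$. By Lemma 6 there are at most $CK^2\lambda^{-4}$ such octaves. Every other $k$ satisfies $k\le k_0:=\lambda^2n/K^2$.

Run Algorithm 1 with $\eta=c\varepsilon^2$, and put $\delta=\lambda\eta/(8(1+\log N))$. Let $f$ be the fraction of points whose $\rho$-ball of radius $\delta$ is split by $\mathcal P_X$. Lemma 4 gives $\mathbb Ef\le\lambda/4$.

Let $s_k$ be the fraction of $E_k(Z)$ separated by $\mathcal P_Z$. If $k'$ is the power of two in $[k,2k)$, then $s_k\le2s_{k'}$. Summing Lemma 3 over powers of two gives
$$\mathbb E\max_{k\le k_0}s_k\le C\sqrt{k_0/(\eta n)}\le\lambda/4.$$
Fix an outcome with $f+\max_{k\le k_0}s_k\le\lambda/2$.

A lost mutual pair is separated by $\mathcal P_Z$, or starts at a point whose ball is split, or has $\rho(i,j)>\delta$. For non-exceptional $k$, the first two kinds number at most $\lambda nk/2$. By Lemma 8, the third kind numbers at most
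$$C\tau_knk/\delta\le K\tau_knk/\lambda\le\lambda nk/2.$$
The angle bound is given by Theorem 2. ∎

### B.5 Forcing a cut with landmarks

Let $S\subset e_1^\perp$ be a finite set with all norms in $[1,100]$. Call a point *inner* if its norm is at most $2$, and *outer* if its norm is at least $20$. Let $1/\alpha\ge3$ be an odd integer.

Add *landmarks* on the line $\mathbb Re_1$, with distinct pairwise distances, until $|S|=\alpha n$. Put half of them in $(0,\frac13)e_1$ and half in $(\frac23,1)e_1$. Call the whole set $X$. For $k<n/2$, all neighbors of a landmark are landmarks. A planar embedding preserves these pairs by drawing the landmarks isometrically, far from $S$. The embeddings $Z$ in B.6 and B.7(a) do so.

**Lemma 9.** *For each $\gamma>0$ there is an $\alpha$, independent of $S$, with the following property. If $\mathcal L(Y)\le\mathcal L^*+\alpha$, then for every $k$ there is a set $U\subset[n]$ that misses at most $\gamma|S|$ inner points, contains at most $\gamma|S|$ outer points, and separates at most $Ck\sqrt{kn}$ pairs of $E_k(Y)$.*

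*Proof.* Map each landmark $te_1$ to $(t,0)$ and each $x\in S$ to $(0,\|x\|)$. This preserves every triangle with at least two landmarks. The other triples form a fraction at most $3\alpha^2$. Perturbing this map, and shrinking it onto the sphere if needed, gives $\mathcal L^*\le\sqrt3\pi\alpha$. Thus $\mathcal L(Y)\le7\alpha$.

By averaging, there are landmarks $p,q$ from opposite halves such that the squared angle errors of the triangles $(p,q,i)$, $i\in S$, sum to at most $C\alpha^2n=C\alpha|S|$. These data triangles have area at least $1/6$ and sides at most $101$, so the sines of their angles are bounded below.

For small $\alpha$, all but $\gamma|S|$ points of $S$ are therefore *good*, meaning that $Y$ changes the ratios of these sines by a factor at most $1.1$. Let $\operatorname{sn}t=t$ in the plane and $\operatorname{sn}t=\sin t$ on the sphere. Put $\kappa=\operatorname{sn}\operatorname{dist}(Y_p,Y_q)/\|X_p-X_q\|$. By the law of sines, $\operatorname{sn}\operatorname{dist}(Y_p,Y_i)$ is at most $3.3\kappa$ for good inner points and at least $18\kappa$ for good outer points.

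In the plane, apply Lemma 2 at $Y_p$ with $r=3.3\kappa$, and let $U$ be the points in a disc attaining its bound.

On the sphere, take $U=[n]$ if there is no good outer point. Otherwise $18\kappa\le1$. Apply Lemma 2 with $r=\arcsin(3.3\kappa)$ at both $Y_p$ and $-Y_p$, and take the union of the two caps. It contains all good inner points. It contains no good outer point, because $2r<18\kappa$. ∎

Below, $\gamma$ is an absolute constant, and $\varepsilon_0$ is the smallest of the resulting tolerances.

### B.6 Proof of Theorem 3

Let $L$ be large, $B=L^3$ and $H=\lfloor L^2/10^6\rfloor$. In a two-dimensional subspace of $e_1^\perp$, take a regular $L$-gon $(w_u)_{u\in\mathbb Z_L}$ of circumradius $30$ whose center has norm $31$. Its side length is $a\le60\pi/L$.

Take a complete $B$-ary tree of height $H$, with a new orthonormal vector for each node. For a leaf $\omega$, let $\omega_t$ be its ancestor at height $t$. Define
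$$S=\Big\{w_u+a\sum_{t=0}^{H-1}e_{\omega_t}\ :\ u\in\mathbb Z_L,\ \omega\text{ a leaf}\Big\}.$$
Squared distances in $S$ equal $\|w_u-w_{u'}\|^2+2a^2h(\omega,\omega')$, where $h$ is the height of the lowest common ancestor. We have $(2H+1)a^2<0.11$. Norms lie in $[1,62]$ and depend only on $u$. The inner and the outer positions each form a fraction at least $c_0>0$ of $\mathbb Z_L$. Add landmarks as in Lemma 9, with $\gamma=c_0/16$.

**The neighbor graph.** Fix $1\le\ell<H$, and put $b=B^\ell$ and $k=3b-1$. Fixing $\omega_\ell$ defines a *ring*, which consists of $L$ *clusters* of size $b$, one for each $u$. A *core pair* is an ordered pair of distinct points in the same or in adjacent clusters of a ring.

Each point has exactly $k$ core partners, all within squared distance $(2\ell+1)a^2<1$. Any other point within that distance lies in $S$ and has $h<\ell$. There are at most $LB^{\ell-1}=b/L^2$ of those. So on $S$, the set $M_k(X)$ differs from the set of core pairs in at most $2nk/L^2$ elements.

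Let $Z$ draw each ring as a separate regular polygon with tiny clusters at its vertices. It displays all core pairs, so it misses at most $2nk/L^2$ mutual pairs.

**Embeddings with nearly optimal angles.** Let $\mathcal L(Y)\le\mathcal L^*+\alpha$, and take $U$ from Lemma 9. By Markov's inequality, at least half of the rings have at least $3/4$ of their inner points and at most $1/4$ of their outer points in $U$.

In such a ring, let $f_u$ be the fraction of cluster $u$ that lies in $U$. Some $f_u$ is at least $3/4$ and some is at most $1/4$. The number of core pairs separated by $U$ in this ring is thus at least
$$b^2\sum_u\big(f_u(1-f_{u+1})+f_{u+1}(1-f_u)\big)\ge b^2\sum_u|f_u-f_{u+1}|\ge b^2/2.$$
There are $|S|/(Lb)$ rings, so $U$ separates at least $\alpha nk/(12L)$ core pairs. Since $k/n\le3L^{-4}$, at most $Cnk/L^2$ of them lie in $E_k(Y)$. For large $L$ we conclude that
$$\mathrm{gap}_k^{\rm m}(X,\alpha)\ge\frac{\alpha}{12L}-\frac C{L^2}\ge\frac\alpha{24L}.$$
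The $H-1$ values of $k$ lie in distinct octaves. Taking $L=\lfloor\alpha/(25\lambda)\rfloor$ finishes the proof. ∎

### B.7 Proof of Theorem 4

**(a)** Take a complete binary tree of height $H$, and $a>0$ with $2Ha^2<1$. For each leaf $\omega$, let $S$ contain the *clean* point $x_\omega=e_2+a\sum_{t<H}e_{\omega_t}$ and the *noisy* point $x_\omega+20e'_\omega$. All basis vectors here are orthonormal and orthogonal to $e_1$. Clean points are inner and noisy points are outer. Add landmarks with $\gamma=1/100$.

Let $k=2^\ell-1$ with $2\le\ell\le H$, and group $S$ into blocks according to $\omega_\ell$. The neighbors of a clean point are the other clean points of its block. A noisy point has squared distance below $401$ to all clean points, and at least $401$ to everything else. Its neighbors are all but one of the clean points of its block.

Let $Z$ draw the blocks far apart. In each block, put the clean points in a tiny cluster. Put the noisy points in four equal tiny clusters, at unit distance from it in the four axis directions. Clean points keep all their neighbors, and each noisy point keeps at least $\frac34 2^\ell-1\ge\frac23k$. So $Z$ preserves at least $|S|k/3$ pairs starting at noisy points, and all other pairs.

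Now let $\mathcal L(Y)\le\mathcal L^*+\alpha$, and take $U$ from Lemma 9. A noisy-to-clean pair of $E_k(Y)$ starts in $U$, or ends outside $U$, or is separated by $U$. By Lemmas 1(a) and 9, there are at most $14\gamma|S|k+Ck\sqrt{kn}$ such pairs. Therefore
$$\mathrm{gap}_k(X,\alpha)\ge\alpha\big(\tfrac13-0.14\big)-C\sqrt{k/n}.$$
This is at least $c$ when $k\le cn$, a condition that also ensures $\ell\le H$.

**(b)** Index $n=2^H$ points by the leaves of a complete binary tree, colored alternately red and blue. Let $G$ place the two colors in two tiny, distant clusters. Fix a small power of two $\gamma$, and call a pair *short* if it lies in a subtree with $\gamma n$ leaves.

Order the unordered pairs as follows. The short pairs come first, by increasing height of their common ancestor, with ties broken arbitrarily. The other pairs follow, by increasing distance in $G$. A small perturbation of the squared edge lengths of a regular simplex keeps its Gram matrix positive definite. So some Euclidean data set $X$ realizes this order.

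For $k=2^\ell-1<\gamma n$, the graph $E_k(X)$ is a union of cliques of size $2^\ell$. It is mutual, and drawing the cliques separately gives $Q_k=1$. At least $nk/4$ of its pairs go from red to blue.

Let $R_X,R_Y,R_G\in(0,1]$ be the normalized ranks of a uniform pair. Spearman's formula shows that $1-\mathrm{Sp}(Y)$ is within absolute constant factors of $\mathbb E(R_X-R_Y)^2$. By construction $\mathbb E(R_X-R_G)^2\le2\gamma$. So if $\mathrm{Sp}(Y)$ is within $\gamma$ of its maximum, then $\mathbb E(R_Y-R_G)^2\le C\gamma$.

Let $R_0$ be the fraction of pairs of equal color, and let $t$ be the distance of rank $R_0$ in $Y$. Call a pair *wrong* if it has equal colors and distance above $t$, or different colors and distance at most $t$. A wrong pair has $|R_Y-R_G|\ge|R_G-R_0|$. Distinguishing whether $|R_G-R_0|$ exceeds $\gamma^{1/3}$ shows that, for large $n$, there are at most $\zeta^2n^2$ wrong pairs, where $\zeta=C\gamma^{1/6}$.

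Some red point therefore has all but $4\zeta^2n$ red points within distance $t$. Cover this disc by $C$ sets of diameter at most $t/2$. All but $C\zeta n$ red points lie in a set that holds more than $\zeta n$ red points. Since $k\le\zeta n$, the $k$ nearest neighbors in $Y$ of such a point are within $t/2$ of it.

A blue point among those neighbors belongs to more than $\zeta n$ wrong pairs, so there are at most $\zeta n$ such blue points. By Lemma 1(a), $E_k(Y)$ has at most $C\zeta nk$ red-to-blue pairs. For small $\gamma$ this gives $Q_k(Y)\le\frac34+C\zeta\le\frac45$. ∎
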